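# Smoothed complexity of an augmented Lagrangian algorithm for convex quadratic optimization: logarithmically many factorizations at a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a normalized convex quadratic problem with $n$ variables and a comparable number of inequality constraints. Its Hessian may be singular or zero. The constraint matrix, the cost vector and the bounds are perturbed by Gaussian noise of fixed relative size. We show that, with probability tending to one, a proximal augmented Lagrangian algorithm finds the exact solution with at most $\log_2 n$ matrix factorizations and $(\log n)^{O(1)}$ linear solves. The assumption is that the perturbed problem has a primal-dual solution of norm $O(\sqrt n)$ with probability tending to one. We verify it, for small noise, on a class of well-posed nominal problems. The proof rests on a global error bound and on the strong monotonicity of the subproblems along sparse directions.

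**Key-words:** Augmented Lagrangian – convex quadratic optimization – error bound – linear optimization – proximal algorithm – smoothed analysis.

## 1 Introduction

The augmented Lagrangian (AL) algorithm replaces a convex quadratic program (QP) by a sequence of bound constrained ones. Delbos and Gilbert [3] proved that each iteration multiplies the constraint norm by at most $L/r$, where $r$ is the augmentation parameter and $L$ is an error bound constant. They saw this as a step towards a complexity theory for the method. Two things are missing from such a theory: the size of $L$ and the cost of the subproblems. On the second point, they observed that the combinatorial difficulty of the subproblems fades quickly as the iterations proceed.

This paper addresses both points in the framework of smoothed analysis [15]. The problem is

$$\min_x\ \tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad Cx\ge l, \tag{1.1}$$

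where $Q\succeq0$ is $n\times n$ and $C$ is $m\times n$. Fix $\sigma\in(0,1]$ and $\beta\ge1$, and assume $n/\beta\le m\le\beta n$. An adversary chooses nominal data with $\|Q\|,\|C_0\|\le1$ and $\|q_0\|,\|l_0\|\le\sqrt n$. The algorithm receives $Q$ and

$$C=C_0+\frac{\sigma}{\sqrt n}\Gamma,\qquad q=q_0+\sigma\zeta,\qquad l=l_0+\sigma\zeta', \tag{1.2}$$

where the entries of $\Gamma,\zeta,\zeta'$ are independent standard Gaussians. As in [3], the distance from the starting point to the solution matters. We therefore set

$$\pi:=\mathbb P\big\{\text{(1.1) has no primal-dual solution of norm}\le\beta\sqrt n\big\}.$$

Our main result (theorem 4.3) is that, in exact arithmetic and with probability at least $1-9\pi-O((\log n)^{-1/2})$, a proximal AL algorithm solves (1.1) exactly with at most $\log_2n$ factorizations and polylogarithmically many solves. These counts include all inner iterations. Nothing is assumed on the small eigenvalues of $Q$ or on the nondegeneracy of the nominal problem. We also obtain $L\le n(\log n)^{O(1)}$.

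The closest results we know of concern linear optimization. Dunagan, Spielman and Teng [4, 14] bound the smoothed number of interior point iterations by $O(\sqrt n\log(n/\sigma))$. The average-case bounds of [1, 6] are also polynomial in the dimension, as is Xiong's bound [20] for a restarted primal-dual gradient method. Inverse maintenance [2] makes interior point iterations cheaper, but still performs about $\sqrt n$ of them. For fixed $\sigma$, our result replaces $\sqrt n$ by a polylogarithm and covers quadratic objectives. It does not improve on [4] when $\sigma$ tends to zero with $n$.

Several techniques are borrowed. Taking the solution as the integration variable is classical in smoothed analysis [15]. Lemma 3.2 is an analogue of Wegner's estimate [18]. The inequalities (3.7) are a form of no-gaps delocalization [13], and we sample from them as in [8]. The idea of keeping iterates sparse along a continuation path comes from sparse recovery [19]. The central new step is proposition 3.6: exchanging constraints between the active and inactive sets shows that the optimal active set cannot be too rigid, whatever the nominal matrix.

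Section 2 states the algorithm. Section 3 studies the linear algebra at the optimal active set. Section 4 proves the error bound and then the complexity estimate. Section 5 discusses the scope of the result.

### Notation

The Euclidean and spectral norms are written $\|\cdot\|$. A set used as a subscript selects entries or rows. We write $\triangle$ for the symmetric difference, $\mathbf 1$ for the vector of ones, $z_\pm:=\max(\pm z,0)$, and

$$\Lambda:=\lceil\log n\rceil .$$

Constants, including those implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $\sigma$ and $\beta$ unless stated otherwise. The letter $c$ denotes a positive constant that may change from line to line. Throughout, $n$ is large in terms of $\sigma$ and $\beta$.

## 2 A proximal AL algorithm for solving the QP

The primal-dual solutions $\bar w=(\bar x,\bar\lambda)$ of (1.1) are the zeros of the maximal monotone operator

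$$\mathcal T(x,\lambda):=\{(Qx+q-C^\top\lambda,\ Cx-l-s):\ 0\le\lambda\perp s\ge0\}.$$

Given $\hat w=(\hat x,\hat\lambda)$, the proximal method of multipliers [12] solves

$$\min_{x,\ s\ge0}\ \tfrac12x^\top Qx+q^\top x+\hat\lambda^\top(l+s-Cx)+\tfrac r2\|l+s-Cx\|^2+\tfrac1{2r}\|x-\hat x\|^2 \tag{2.1}$$

and sets $\lambda=\hat\lambda+r(l+s-Cx)$. This is the iteration of [3] with a proximal term in $x$, as used for instance in [5]. Its result $(x,\lambda)=(I+r\mathcal T)^{-1}\hat w$ is characterized by $0\le\lambda\perp s\ge0$ and

$$Qx+q-C^\top\lambda+\frac{x-\hat x}r=0,\qquad Cx-l-s+\frac{\lambda-\hat\lambda}r=0. \tag{2.2}$$

For a working set $B\subset\{1,\dots,m\}$, put

$$K_B:=\begin{pmatrix}Q&-C_B^\top\\ C_B&0\end{pmatrix}.$$

To $u\in\mathbb R^m$ we attach the unique solution $(x,\lambda,s)$ of (2.2) with $s_B=u_B$ and $\lambda_{B^c}=u_{B^c}$. Computing it takes one solve with $K_B+I/r$. Let $u^\sharp\in\mathbb R^m$ equal $\lambda$ on $B$ and $s$ on $B^c$. The attached triple solves the subproblem exactly when $u$ is a fixed point of

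$$\Psi(u):=(u-u^\sharp/\Lambda)_+ .$$

> **AL ALGORITHM** for solving (1.1)
>
> Initialization: $\hat w=0$ and $B=\emptyset$.
>
> Repeat for $r=1,2,4,\dots$, as long as $r\le n/\Lambda^4$:
>
> 1. Factorize $K_B+I/r$.
> 2. Perform $\Lambda^{91}$ AL iterations. Each one applies $\Psi$ to $u=0$ a total of $\Lambda^3$ times, computes the triple $(x,\lambda,s)$ attached to the result, and sets $\hat w:=(x,\lambda)$.
> 3. With the last triple, set $B:=\{i:\lambda_i>s_i\}$.
>
> Return the solution of $K_B(x,\lambda_B)=(-q,l_B)$, with $\lambda_{B^c}=0$.

Three remarks are in order.

1. The algorithm uses neither $\sigma$, nor $\beta$, nor the nominal data.
2. The optimality of the output can be checked from the signs of $\lambda$ and $Cx-l$.
3. We have not tried to reduce the powers of $\Lambda$. Several of them only absorb constants.

## 3 Linear algebra at the optimal active set

### 3.1 The linearized optimality conditions

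Fix an index set $A$, its complement $N$, and $\rho\ge1$. For $d=(\xi,\mu)\in\mathbb R^{n+m}$ and $\eta\in\mathbb R^m$, define the *residual*, the *input* and the *output* by

$$g:=(Q\xi-C^\top\mu,\ C\xi-\eta),\qquad v:=(\eta_A,\mu_N),\qquad y:=(\mu_A,\eta_N).$$

Given $f$ and $v$, the system $g+d/\rho=f$ has a unique solution, which we write

$$d=Gf+Pv,\qquad y=P'f+Mv .$$

Here $G$ is $(K_A+I/\rho)^{-1}$ padded with zeros. Taking the scalar product of the system with $d$ gives

$$|d|_\rho^2:=\xi^\top Q\xi+\|d\|^2/\rho=f^\top d+v^\top y. \tag{3.1}$$

In particular,

$$\|G\|\le\rho,\qquad \|G\|_F^2\le\rho\operatorname{tr}G,\qquad |Pv|_\rho^2=v^\top Mv. \tag{3.2}$$

With $\Sigma=\operatorname{diag}(I,-I)$, any two solutions satisfy $(\Sigma d')^\top f-(\Sigma d)^\top f'=\mu'^\top\eta-\mu^\top\eta'$. Hence

$$v_N^\top(P'f)_N-v_A^\top(P'f)_A=(\Sigma Pv)^\top f. \tag{3.3}$$

Let $H:=I/\rho+C(Q+I/\rho)^{-1}C^\top$. The diagonal blocks of $G$ are

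$$X_A:=(Q+I/\rho+\rho\,C_A^\top C_A)^{-1},\qquad Y_A:=(H_{AA})^{-1},$$

the second being padded with zeros to size $m$. Both lie between $0$ and $\rho I$. Adding $j$ indices to $A$ decreases $X_A$ and increases $Y_A$ by positive semi-definite matrices of rank at most $j$. The traces therefore change by at most $j\rho$.

Put $D_A(\rho):=\det(K_A+I/\rho)=\det(Q+I/\rho)\det H_{AA}$ and $D_A(\infty):=\det K_A$. Schur complements and Hadamard's inequality give, for $S\subset N$ and $S'\subset A$,

$$\frac{D_{A\cup S}(\rho)}{D_A(\rho)}\le\prod_{i\in S}\Big(\frac1\rho+C_iX_AC_i^\top\Big),\qquad \frac{D_{A\setminus S'}(\rho)}{D_A(\rho)}\le\prod_{i\in S'}(Y_A)_{ii}. \tag{3.4}$$

The eigenvalues of $K_A$ have nonnegative real parts. For $\operatorname{Re}a\ge0$, one has $\operatorname{Re}\frac a{1+a}\le1-|1+a|^{-2}\le2\log|1+a|$. Applying this to the eigenvalues of $(\rho K_A)^{-1}$ yields

$$D_A(\rho)\ge D_A(\infty)\exp\big(\operatorname{tr}G/(2\rho)\big), \tag{3.5}$$

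an inequality that is trivial when $K_A$ is singular.

### 3.2 The law of the solution

We encode a complementary pair by $z=\lambda-s$. Its *active set* is $A=\{i:z_i>0\}$ and its *margins* are $p_i=|z_i|$. The point $(x,z)$ solves (1.1) exactly when

$$(q,l)=F(x,z):=(C^\top z_+-Qx,\ Cx-z_-).$$

The map $F$ is linear for each sign pattern of $z$, with absolute determinant $D_A(\infty)$. The images of its singular pieces and of the boundaries of its pieces are null sets. Since solution sets are convex, almost surely the solution $(\bar x,\bar z)$, if it exists, is unique and has a nonsingular $K_A$. In particular $|A|\le n$.

Let $\varphi$ be the density of $(q,l)$. For fixed $C$ and $1\le\rho\le\infty$, let $\nu_\rho$ be the measure on the pairs $(x,z)$ with density $D_A(\rho)\varphi(F(x,z))$. Then $\nu_\infty$ is the law of the solution given $C$, on the event that a solution exists. By (3.5), $\nu_\infty\le\nu_\rho$.

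Choose constants $\kappa_0$ and $b$ such that, with $\Omega:=\{(x,z):\|(x,z)\|\le b\sqrt n\}$, the event

$$\mathcal E:=\{\|C\|\le\kappa_0,\ \text{the solution exists and lies in }\Omega\}$$

has probability at least $1-\pi-O(1/n)$. From now on $\|C\|\le\kappa_0$. A property is called *typical* if the probability that $\mathcal E$ occurs and the property fails is $O(1/n)$. In such statements, $A$ and $p$ refer to the solution.

Put $(a,a'):=F(x,z)-(q_0,l_0)$. Changing $(\lambda,s)=(z_+,z_-)$ by $(\delta\lambda,\delta s)$ changes $\log\varphi(C^\top\lambda-Qx,Cx-s)$ by

$$-\sigma^{-2}\Big[(Ca)^\top\delta\lambda-a'^\top\delta s+\tfrac12\|C^\top\delta\lambda\|^2+\tfrac12\|\delta s\|^2\Big]. \tag{3.6}$$

**Lemma 3.1** *For each $\varepsilon>0$ there is $\kappa_\varepsilon\ge1$ with the following property. At each point of $\Omega$, there is a set of "movable" indices, containing all but $\varepsilon n$ indices, on which $p_i\le\kappa_\varepsilon$. Replacing $\lambda_i$ and $s_i$ by numbers in $[-\kappa_\varepsilon,\kappa_\varepsilon]$ at $j$ movable indices changes $\log\varphi$ by $O_\varepsilon(j)$.*

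PROOF. On $\Omega$, the vectors $z$, $Ca$ and $a'$ have norm $O(\sqrt n)$. Discard the indices at which one of them exceeds a large constant in absolute value, and use (3.6). □

**Lemma 3.2** *For $\rho\ge1$, one has $\nu_\rho(\Omega)\le e^{O(n/\rho)}$. Consequently:*

*(i) there is a constant $\kappa_1$ such that, for each $\rho\in[1,n/\Lambda^4]$, typically $\operatorname{tr}X_A+\operatorname{tr}Y_A\le\kappa_1n$;*

*(ii) $\mathbb P\{\mathcal E,\ \|K_A^{-1}\|>n\Lambda\}\le8\pi+O(1/\Lambda)$.*

PROOF. Let $F_\rho(x,z):=F(x,z)+(-x,z_+)/\rho$. The equation $F_\rho(x,z)=(q,l)$ describes the unique zero of $\mathcal T+I/\rho$, so $F_\rho$ is injective. Its absolute Jacobian is $D_A(\rho)$, whence $\int D_A(\rho)\varphi(F_\rho)\le1$. On $\Omega$ we have $\varphi(F)\le e^{O(n/\rho)}\varphi(F_\rho)$, which proves the first claim. Part (i) follows from (3.5) and Markov's inequality.

For (ii), take $\rho=n\Lambda$ and let $\Omega'$ be the part of $\Omega$ where $\|K_A^{-1}\|>\rho$. On $\Omega'$ we have $\|G\|\ge\rho/2$, so $\operatorname{tr}G\ge\rho/4$ by (3.2). Then (3.5) gives

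$$\nu_\infty(\Omega)+\tfrac18\nu_\infty(\Omega')\le\nu_\rho(\Omega)\le1+O(1/\Lambda).$$

It remains to average over $C$. □

**Lemma 3.3** *(i) For some constant $\theta>0$, typically $|A|\ge\theta n$ and $|N|\ge\theta n$.*

*(ii) On $\mathcal E$, except with probability $O(\Lambda^{-1/2})$, the $j$th smallest margin is at least $j/(n\Lambda)$ for every $j$.*

*(iii) For each $\varepsilon>0$ there is $c>0$ such that the following holds. Fix $C$, $A$, a set $J$ with $|J|\ge\varepsilon n$, and $t\in[\Lambda/n,1]$. Conditionally on $C$ and on $A$ being the optimal active set, the probability that $\mathcal E$ occurs and fewer than $ctn$ indices of $J$ have $p_i\le t$ is at most $e^{-ctn}$.*

PROOF. (i) Fix $A$ with $D_A(\infty)>0$. Extend the corresponding linear piece of $F$ to all values of $(x,\lambda_A,s_N)$. The extended density has total mass one. Negate the margins on any set of movable indices, of which there are at least $m/2$. Distinct choices of the point and the set give distinct points. By lemma 3.1, the part of $\Omega$ with active set $A$ thus has measure at most $(1+c)^{-m/2}$. Sum over the sets with $|A|<\theta n$ or $|N|<\theta n$, for a small enough $\theta$.

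(ii) With probability $1-O(1/n)$, $\|Ca\|_\infty+\|a'\|_\infty\lesssim\sqrt\Lambda$. Fix a set $S$ of size $j$, and freeze $A$, $x$ and the margins outside $S$. If the last bound holds for some $p_S\in[0,\Lambda^{-1/2}]^S$, then (3.6) shows that the density varies by a factor $e^{O(j)}$ on this cube. For $t\le\Lambda^{-1/2}$, the probability that the bound holds and $p_S\le t$ is therefore at most $O(t\sqrt\Lambda)^j$. Take $t=j/(n\Lambda)$. Summing over $S$ gives $O(\Lambda^{-1/2})^j$, and we then sum over $j$.

(iii) Let $j=\lceil ctn\rceil$. Let $\mathcal B\subset\Omega$ be the exceptional set, and $\nu$ the total measure of the points with active set $A$. At a point of $\mathcal B$, choose $j$ among $\varepsilon n/2$ movable indices of $J$, and replace their margins by arbitrary values in $[0,t]$.

The new point has fewer than $2j$ small margins in $J$. Given this point, there are thus at most $4^j$ possibilities for the chosen set, and the old margins range over a cube of volume $e^{O(j)}$. Fubini's theorem and lemma 3.1 give

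$$\Big(\frac{\varepsilon n}{2j}\Big)^jt^j\,\nu_\infty(\mathcal B)\le e^{O_\varepsilon(j)}\nu .$$

For small $c$, this implies $\nu_\infty(\mathcal B)\le e^{-j}\nu$. □

### 3.3 The optimal active set is not rigid

We start with two consequences of the noise in $C$. The first lemma is a net argument that is insensitive to the size of the mean.

**Lemma 3.4** *Let $T=T_0+T_1$ be a random matrix with $j$ columns, where $T_0$ is deterministic. For $0<t\le\kappa$,*

$$\mathbb P\Big\{\min_{\|u\|=1}\|Tu\|\le t,\ \|T_1\|\le\kappa\Big\}\le(7\kappa/t)^j\sup_{\|u\|=1}\mathbb P\{\|Tu\|\le2t\}.$$

PROOF. On this event, a minimizer satisfies $\|T_0u\|\le2\kappa$. The unit vectors with this property lie in a ball of radius $3\kappa$ for the norm $\kappa\|u\|+\|T_0u\|$, which dominates $\|Tu\|$. They have a $t$-net of size at most $(7\kappa/t)^j$ in that norm. □

**Lemma 3.5** *Fix $\varepsilon\in(0,1)$ and a subspace $V\subset\mathbb R^n$. There is $c>0$, depending only on $\varepsilon$ and on the upper bound for $m/n$, such that with probability $1-O(1/n)$:*

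- *$\|C^\top\mu\|\ge c\sigma\|\mu\|$ whenever $\mu$ has at most $(1-\varepsilon)n$ nonzero entries;*
- *$\|C_J\xi\|\ge c\sigma\|\xi\|$ whenever $\xi\in V$ and $|J|\ge\dim V+\varepsilon n$.*

PROOF. These are statements about at most $2^{m+1}$ matrices $T$, each with $j$ columns and $j'\ge j+\varepsilon n$ rows. Outside a common event of probability $O(1/n)$, their random parts have norm $O(\sigma)$. Bounding the Gaussian density gives $\mathbb P\{\|Tu\|\le2c\sigma\}\le O_\varepsilon(c)^{j'}$. By lemma 3.4, the remaining failure probability is at most $e^{O_\varepsilon(n)}c^{\varepsilon n}$. □

Take $\varepsilon=\theta/20$ and a small constant $\tau\le\min(1,\varepsilon/(2\kappa_1))$. Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue at most $\tau$. For $\rho=1/\tau$, the form $X_A^{-1}$ is at most $2\tau$ on the unit sphere of $V\cap\ker C_A$. Hence $\operatorname{tr}X_A\ge(\dim V-|A|)/(2\tau)$, and lemma 3.2(i) gives $\dim V\le|A|+\varepsilon n$.

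Now split $\xi$ along $V$ and $\mu$ along $J$, and recall that $|A|\le n$. Lemma 3.5 shows that, typically, for all $\xi$ and $\mu$,

$$\begin{aligned}\|\xi\|&\lesssim\|Q^{1/2}\xi\|+\|C_J\xi\|&&\text{if }|J|\ge|A|+\theta n/10,\\ \|\mu\|&\lesssim\|C^\top\mu\|+\|\mu_J\|&&\text{if }|J|\ge|N|+\theta n/10.\end{aligned} \tag{3.7}$$

The next result reverses lemma 3.2(i). It can fail for an active set fixed in advance: if $Q=0$ and $C_A$ is square and well conditioned, both traces are of order $n/\rho$. Its proof must therefore use the randomness of the active set itself.

**Proposition 3.6** *There is a constant $\delta>0$ such that, for each $\rho\in[1,n/\Lambda^4]$, typically $\operatorname{tr}X_A\ge\delta n$ and $\operatorname{tr}Y_A\ge\delta n$.*

PROOF. For bounded $\rho$, the claim follows from the definitions and from $|A|\ge\theta n$. Assume then that $\rho$ exceeds a large constant, and put $j=\lceil n/\rho\rceil$. Fix $C$. Let $\mathcal B$ be the set of points of $\Omega$ whose active set satisfies (3.7), the conclusions of lemmas 3.2(i) and 3.3(i), and $\operatorname{tr}X_A<\delta n$. The implied constants below do not depend on $\delta$.

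*First stage: sampling.* Let $\mathcal Y\subset\mathbb R^{\mathcal I}$ be a subspace of dimension at most $j$, where $|\mathcal I|\le m$. The sets $\{i:|a_i|\ge t\}$, for $a\in\mathcal Y$ and $t\ge0$, have VC dimension $O(j)$. By the Vapnik–Chervonenkis theorem [16], there is an absolute integer $h$ with the following property. If $hj\le|\mathcal I|$, then for three quarters of the subsets $S\subset\mathcal I$ of size $hj$, each of these sets that contains half of $\mathcal I$ also contains a quarter of $S$.

Take for $t$ a median of the $|a_i|$. For these $S$, every $a\in\mathcal Y$ has a set $J\subset\mathcal I$ with

$$|J|\ge|\mathcal I|/2,\qquad\|a_J\|^2\lesssim\rho\|a_S\|^2. \tag{3.8}$$

*Second stage: many exchanges keep the trace small.* At a point of $\mathcal B$, lemma 3.1 provides at least $\theta n/2$ movable indices in each of $A$ and $N$. Let $S_1$ consist of any $j$ movable indices of $A$, and let $\mathcal I$ be the movable part of $N$. Write

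$$Z:=X_{A\setminus S_1}=X_A+R,\qquad R\succeq0,\quad\operatorname{rank}R\le j.$$

By the first stage and Markov's inequality, at least half of the sets $S_2\subset\mathcal I$ of size $hj$ satisfy both (3.8), for $\mathcal Y=C_{\mathcal I}(\operatorname{range}R)$, and

$$\operatorname{tr}(C_{S_2}X_AC_{S_2}^\top)\lesssim\delta j.$$

Call such a pair $(S_1,S_2)$ admissible, and put $A'=(A\setminus S_1)\cup S_2$.

Let $a$ be a centered random vector with covariance $X_{A'}\preceq Z$. Write $a=a_0+a_1$, with $a_0=X_AZ^{-1}a$ and $a_1=RZ^{-1}a$. The covariances of $a_0$ and $a_1$ are at most $X_A$ and $R$ respectively. Since $a_1\in\operatorname{range}R$, (3.7) and (3.8) give

$$\|a_1\|^2\lesssim a_1^\top Z^{-1}a_1+\rho\|C_{S_2}a\|^2+\rho\|C_{S_2}a_0\|^2 .$$

The three terms have expectations at most $j$, $hj$ and $O(\delta n)$. Therefore

$$\operatorname{tr}X_{A'}=\mathbb E\|a\|^2\lesssim\delta'n,\qquad\delta':=\delta+1/\rho. \tag{3.9}$$

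Moreover, since $A'\cup S_1=A\cup S_2$,

$$\operatorname{tr}Y_{A'\cup S_1}\le\kappa_1n+hj\rho\lesssim n. \tag{3.10}$$

*Third stage: double counting.* Each point of $\mathcal B$ has at least $(cn/j)^{(h+1)j}$ admissible pairs. Changing the signs of $z$ on $S_1\cup S_2$ produces the active set $A'$. This map preserves $\Omega$ and Lebesgue measure, and it changes $\varphi(F)$ by a factor $e^{O(j)}$.

Fix the image point. By (3.4),

$$D_A(\rho)\le D_{A'}(\rho)\prod_{i\in S_1}\Big(\frac1\rho+C_iX_{A'}C_i^\top\Big)\prod_{i\in S_2}(Y_{A'\cup S_1})_{ii}.$$

Sum this over the admissible pairs leading to that point, first in $S_2$ and then in $S_1$. Use (3.9), (3.10) and the inequality $\sum_{|S|=j}\prod_{i\in S}t_i\le(\sum_it_i)^j/j!$ for $t_i\ge0$. The sum is at most

$$D_{A'}(\rho)\,O(\delta')^j\,(n/j)^{(h+1)j}.$$

Integrating and using lemma 3.2, we obtain

$$\nu_\infty(\mathcal B)\le\nu_\rho(\mathcal B)\le O(\delta')^j\nu_\rho(\Omega)\le O(\delta')^j.$$

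This is at most $e^{-j}$ when $\delta$ and $1/\rho$ are small.

*Fourth stage: the other trace.* Now define $\mathcal B$ by $\operatorname{tr}Y_A<\delta n$, and exchange the roles of $A$ and $N$. Thus $S_1\subset N$, $S_2\subset\mathcal I\subset A$, $A'=(A\cup S_1)\setminus S_2$, and $Z:=Y_{A\cup S_1}=Y_A+R$. Admissibility now means that (3.8) holds for the restriction of $\operatorname{range}R$ to $\mathcal I$, and that $\sum_{i\in S_2}(Y_A)_{ii}\lesssim\delta j$.

Decompose a vector $a$ of covariance $Y_{A'}$ as above, using the pseudo-inverse $Z^\dagger$. We have $a_{S_2}=0$, the vector $a_1$ vanishes on $N\setminus S_1$, and $\|C^\top a_1\|^2\le2a_1^\top Ha_1=2a_1^\top Z^\dagger a_1$. The second line of (3.7) and (3.8) give

$$\|a_1\|^2\lesssim a_1^\top Z^\dagger a_1+\rho\|(a_0)_{S_2}\|^2.$$

Hence $\operatorname{tr}Y_{A'}\lesssim\delta'n$. Also $\operatorname{tr}X_{A'\setminus S_1}=\operatorname{tr}X_{A\setminus S_2}\lesssim n$. The third stage then applies, with the two inequalities of (3.4) used in the opposite order. □

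### 3.4 Strong monotonicity along sparse directions

Put $k_\rho:=\lfloor n/(\rho\Lambda^2)\rfloor$. For an index set $S$, let $\mathcal S$ be the subspace of $\mathbb R^m$ spanned by the coordinate vectors of $S$ and by the indicator vectors of $A$ and $N$. Let $\Pi_{\mathcal S}$ be the orthogonal projector onto $\mathcal S$.

**Proposition 3.7** *There is a constant $\gamma>0$ such that, for each $\rho\in[1,n/\Lambda^4]$, the following is typical. For all $S$ with $|S|\le k_\rho$, all $v\in\mathcal S$ and all $f$,*

$$v^\top Mv\ge\gamma\big(\|v\|^2+\|\Pi_{\mathcal S}Mv\|^2\big), \tag{3.11}$$

$$\|\Pi_{\mathcal S}Mv\|\lesssim\|v\|,\qquad|Pv|_\rho\lesssim\|v\|,\qquad\|\Pi_{\mathcal S}P'f\|\lesssim\sqrt\rho\,\|f\|. \tag{3.12}$$

PROOF. The bounds (3.12) follow from (3.11), (3.2) and (3.3), so we prove (3.11).

Condition on a solution $(\bar x,\bar z)\in\Omega$. By section 3.2, the conditional density of $C$ is proportional to $\det K_A$ times a Gaussian density. The precision matrix of this Gaussian has eigenvalues between $n/\sigma^2$ and $(1+b^2)n/\sigma^2$.

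Condition further so that the free entries form a block lying in $j$ rows, or in $j$ columns of an orthonormal basis. The bounds on the precision persist, and $\det K_A$ is a nonnegative polynomial of degree at most $2j$ in the free entries.

*First stage: a small ball estimate.* Arrange the free block as a matrix $Z$ with $j$ columns. Let $Z_0$ and $W$ be fixed, with $0\preceq W\preceq\rho I$ and $\operatorname{tr}W\ge\delta n/2$. We claim that

$$\min_{\|u\|=1}\|W^{1/2}(Z+Z_0)u\|\ge c,\quad\text{except with probability }e^{O(j\Lambda)-cn/\rho}. \tag{3.13}$$

First omit the polynomial factor. For a unit vector $u$, the covariance of $Zu$ is at least $cI/n$. A standard Gaussian vector $a$ satisfies [9, lemma 1]

$$\mathbb P\{a^\top Wa\le\tfrac12\operatorname{tr}W\}\le e^{-\operatorname{tr}W/(16\rho)}.$$

By Anderson's inequality, adding an independent vector to $a$ does not increase this probability. The centered part of $W^{1/2}Z$ has norm at most $n^2$, except with probability $e^{-n}$. Lemma 3.4 now gives (3.13) for the Gaussian law.

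Hypercontractivity [7, theorem 5.10] and Hölder's inequality give $\|\mathfrak p\|_{L^2}\le9^j\|\mathfrak p\|_{L^1}$ for Gaussian polynomials $\mathfrak p$ of degree at most $2j$. Restoring the polynomial factor therefore turns a probability $\alpha$ into at most $9^j\sqrt\alpha$. This proves the claim.

*Second stage: reduction.* Rotate the rows of $C$ within $A$ and within $N$, so that $\mathcal S$ becomes a coordinate subspace. This preserves $\det K_A$, the two traces, $\|C\|$ and the bounds on the precision. We may thus assume that $\mathcal S=\mathbb R^S$, with $|S|\le k_\rho+2$.

Put $A'=A\setminus S$. For $f=0$ and $v\in\mathbb R^S$, eliminating $\mu_{A'}=-\rho C_{A'}\xi$ gives

$$\xi=X_{A'}C_S^\top\mu_S,\qquad\eta_S=C_S\xi+\mu_S/\rho,\qquad v^\top Mv=\mu_S^\top\eta_S\ge\xi^\top X_{A'}^{-1}\xi .$$

Let $\Pi$ be the orthogonal projector onto the row space of $C_S$. Since $\|\eta_S\|\lesssim\|\Pi\xi\|+\|\mu_S\|$, it suffices to show that

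$$\xi^\top X_{A'}^{-1}\xi\gtrsim\|\mu_S\|^2\qquad\text{and}\qquad\xi^\top X_{A'}^{-1}\xi\gtrsim\|\Pi\xi\|^2 .$$

*Third stage: the two bounds.* For the first bound, condition on the rows outside $S$ and apply (3.13) with $Z=C_S^\top$ and $W=X_{A'}\succeq X_A$.

For the second, condition on the rows outside $A'$ and on $C_{A'}U$, where the columns of $U$ form an orthonormal basis of $\ker\Pi$. Let $\hat Q=Q+I/\rho$. Write $\xi=\xi_1+Ua$, where $\xi_1$ is $\hat Q$-orthogonal to $\ker\Pi$. Minimizing over $a$ gives

$$\xi^\top X_{A'}^{-1}\xi\ge\|W^{1/2}C_{A'}\xi_1\|^2,\qquad W:=\big(I/\rho+C_{A'}U(U^\top\hat QU)^{-1}U^\top C_{A'}^\top\big)^{-1}.$$

Since $U(U^\top\hat QU)^{-1}U^\top\preceq\hat Q^{-1}$, we have $\operatorname{tr}W\ge\operatorname{tr}Y_{A'}\ge\operatorname{tr}Y_A-\rho|S|$. Moreover, $C_{A'}\xi_1$ is the sum of $C_{A'}\Pi\xi$ and of a linear function of $\Pi\xi$ that is fixed by the conditioning. Hence (3.13) applies again.

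In both cases $W$ is determined by the conditioning, and $\operatorname{tr}W\ge\delta n/2$ whenever the conclusion of proposition 3.6 holds. There are $e^{O(k_\rho\Lambda)}$ sets $S$, and $k_\rho\Lambda\le n/(\rho\Lambda)$. A union bound completes the proof. □

## 4 Complexity of the algorithm

### 4.1 A global error bound

**Proposition 4.1** *With probability at least $1-9\pi-O(\Lambda^{-1/2})$, problem (1.1) has a unique primal-dual solution $\bar w$, and for all $w$ and all $g\in\mathcal T(w)$,*

$$\min(\|w-\bar w\|,\sqrt n)^2\le\Lambda^{27}\sqrt n\,\|g\|,\qquad\min(\|w-\bar w\|,\sqrt n)\le\Lambda^{16}n\,\|g\|. \tag{4.1}$$

PROOF. We work on the event that $\mathcal E$ occurs, that $\|\bar w\|\le\beta\sqrt n$, and that the conclusions of section 3 hold for the $O(\Lambda)$ values of $\rho$ used in this section. This event has the stated probability.

Let $d=w-\bar w$ and $\eta=s-\bar s$, where $s$ is the slack defining $g$. Then $g$ is the residual of section 3.1. Complementarity gives

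$$v\ge0,\qquad p+y\ge0,\qquad0\le p^\top v=-v^\top y\le g^\top d. \tag{4.2}$$

The main step is the following claim. Let $E=2^{-j}\sqrt n$ with $j\ge0$ an integer, and suppose that $\rho:=\Lambda^7\sqrt n/E\le n/\Lambda^4$. Then, typically on the event above,

$$\|d\|\ge E\quad\Longrightarrow\quad\|g\|\ge\frac E{\Lambda^{13}\rho}=\frac{E^2}{\Lambda^{20}\sqrt n}. \tag{4.3}$$

Suppose that (4.3) fails, and multiply $(d,\eta)$ by $E/\|d\|\le1$. We still have $v\ge0$, $p+y\ge0$ and $v^\top y\le0$. In addition,

$$\|d\|=E,\qquad\|g\|\le\frac E{\Lambda^{13}\rho},\qquad p^\top v\le\frac{E^2}{\Lambda^{13}\rho}.$$

Put $f=g+d/\rho$ and $k=k_\rho$.

*First stage: the input is nearly sparse.* Let $k'=\lfloor k/4\rfloor$. Set aside the $k'$ indices of smallest margin. Sort the remaining entries of $v$ in decreasing order and cut them into blocks of size $k'$. Let $v'$ consist of the entries set aside and of the first block, and let $v^2,v^3,\dots$ be the other blocks. Comparing each block with the preceding one and using lemma 3.3(ii), we get

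$$\sum_{i\ge2}\|v^i\|\le\frac{n\Lambda}{k'^{3/2}}\,p^\top v\lesssim\frac E{\Lambda^2\sqrt\rho}. \tag{4.4}$$

By (3.1), both $|d|_\rho$ and $|Gf|_\rho$ are $O(E/\sqrt\rho)$. By (3.12) and (4.4), so is $|Pv'|_\rho$. Hence $\|v'\|\lesssim E/\sqrt\rho$ by (3.11).

*Second stage: the output has many negative entries.* The quantities $\|v\|$, $\|Q^{1/2}\xi\|$, $\|C^\top\mu\|$ and $\|C_A\xi\|$ are all $O(E/\sqrt\rho)$. Apply the first line of (3.7) to $A$ together with the half of $N$ where $|y_i|$ is smallest. Apply the second line to $N$ together with the corresponding half of $A$. This gives

$$E\lesssim E/\sqrt\rho+\|y\|_1/\sqrt n,$$

and so $\|y\|_1\gtrsim E\sqrt n$.

Every subspace $\mathcal S$ contains $\mathbf 1$, so (3.12) gives $|\mathbf 1^\top y|\lesssim E\sqrt{n/\rho}$. Thus $\|y_-\|_1\gtrsim E\sqrt n$, whereas $\|y\|\lesssim E$. By the Cauchy–Schwarz inequality, there is a constant $c_0>0$ such that

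$$y_i\le-2c_0E/\sqrt n\quad\text{for at least }2c_0n\text{ indices}. \tag{4.5}$$

*Third stage: discretization.* By (3.2) and lemma 3.2(i), $G$ has $O(n\Lambda^4/\rho)$ singular values above $\rho/\Lambda^2$. Consider the space spanned by the corresponding left singular vectors and by the columns of $P$ indexed by the support of $v'$. The vector $d=Gf+Pv$ lies within $O(E/\Lambda^2)$ of this space.

Take nets for $d$ and $v'$, for each possible support of $v'$. This gives a family of $\exp O(n\Lambda^5/\rho)$ pairs $(\tilde d,\tilde v)$ that depends only on $(C,A,\rho)$. One of these pairs satisfies

$$\|d-\tilde d\|\lesssim E/\Lambda^2,\qquad\|v'-\tilde v\|\le E/(\Lambda^2\sqrt\rho),$$

where $\tilde v$ is supported on the same set of at most $k/2$ indices as $v'$.

Put $\tilde y=P'\tilde d/\rho+M\tilde v$. Split any set $S$ with $|S|\ge k$ into pieces of size at most $k/2$. From (3.12) and (4.4),

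$$\|(y-\tilde y)_S\|\lesssim\sqrt{\frac{|S|}k}\,\frac E{\Lambda^2\sqrt\rho}\lesssim\frac E\Lambda\sqrt{\frac{|S|}n}. \tag{4.6}$$

With (4.5), this shows that $J(\tilde y):=\{i:\tilde y_i\le-c_0E/\sqrt n\}$ has at least $c_0n$ elements.

*Fourth stage: contradiction.* Apply lemma 3.3(iii), with $t=\Lambda^6/\rho=E/(\Lambda\sqrt n)$, to every set $J(\tilde y)$ of the family having at least $c_0n$ elements. The total failure probability is at most

$$\exp\big(O(n\Lambda^5/\rho)-cn\Lambda^6/\rho\big)=O(1/n).$$

Outside this event, $J(\tilde y)$ contains a set $S$ of at least $ctn\ge k$ indices with $p_i\le t$. On $S$ we have $y_i\ge-t$, so $y_i-\tilde y_i\ge c_0E/(2\sqrt n)$. This contradicts (4.6) and proves (4.3).

*Fifth stage: conclusion.* If $\|d\|\ge2\Lambda^{11}/\sqrt n$, both inequalities of (4.1) follow from (4.3).

Otherwise take $\rho=n/\Lambda^4$. The difference $d-Pv$ corresponds to zero input and to the residual $g+Pv/\rho$. Lemma 3.2(ii) gives

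$$\|d-Pv\|\le n\Lambda\big(\|g\|+\|Pv\|/\rho\big).$$

By (3.12), lemma 3.3(ii) and (4.2), $\|Pv\|\lesssim\sqrt\rho\,\|v\|_1\le\sqrt\rho\,n\Lambda\|g\|\|d\|$. Hence

$$\|d\|\lesssim n\Lambda\|g\|+\Lambda^4n^{3/2}\|g\|\|d\|\lesssim\Lambda^{15}n\|g\|,$$

and (4.1) follows in this case too. □

### 4.2 The inner iterations

The rest of the complexity proof is deterministic, on the event used in proposition 4.1. Put

$$E_r:=\frac{\sqrt n}{r\Lambda^9},\qquad\Delta_r:=\frac{E_r}{\sqrt r}.$$

**Lemma 4.2** *Consider an AL iteration of the algorithm. Suppose that either $r=1$ and $\|\hat w-\bar w\|\le2\beta\sqrt n$, or*

$$\|\hat w-\bar w\|\le3E_r\qquad\text{and}\qquad\|p_{A\triangle B}\|\le\Lambda\Delta_r.$$

*Then the computed triple is within $n^{-3}$ of the exact one. If $\|\hat w-\bar w\|\le3E_r$, the set $B^+=\{i:\lambda_i>s_i\}$ satisfies $\|p_{A\triangle B^+}\|\lesssim\Delta_r$.*

PROOF. We use section 3.1 with $\rho=r$. The difference between a triple satisfying (2.2) and the solution of (1.1) solves the linear system of that section with $f=(\hat w-\bar w)/r$. Note that $p_i\le|\mu_i|+|\eta_i|$ on $A\triangle B^+$.

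*First stage: contraction.* Inequality (3.11) has a form that does not depend on the working set: if $f=0$ and $v$ is supported in a set $S$ with $|S|\le k:=k_r$, then

$$\mu_S^\top\eta_S\ge\gamma\big(\|\mu_S\|^2+\|\eta_S\|^2\big). \tag{4.7}$$

Suppose that such a set $S$ contains $A\triangle B$ and the supports of $u,u',\Psi(u),\Psi(u')$. Applying (4.7) to the difference of the attached triples and expanding the square gives

$$\|\Psi(u)-\Psi(u')\|\le(1-\gamma/\Lambda)\|u-u'\|. \tag{4.8}$$

For $r=1$, (3.1) shows that (4.7) holds without any restriction on $S$, after decreasing $\gamma$. Then $\Psi$ is a global contraction and $\|\Psi(0)\|\lesssim\sqrt n$, which gives the first claim. The second follows because the exact triple has $\|\mu\|+\|\eta\|\lesssim\|\hat w-\bar w\|$.

*Second stage: the iterates stay sparse.* Consider now the second hypothesis, and write $\Delta=\Delta_r$. By lemma 3.3(ii),

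$$|S|\ge k/8\quad\Longrightarrow\quad\|p_S\|\gtrsim\frac{k^{3/2}}{n\Lambda}\gtrsim\Lambda^5\Delta. \tag{4.9}$$

In particular $|A\triangle B|<k/8$. Call $u$ *sparse* if it has at most $k/4$ nonzero entries. We claim that, for sparse $u$ and $|S|\le k/2$, the attached triple satisfies

$$\|(\lambda-\bar\lambda)_S\|+\|(s-\bar s)_S\|\lesssim\|u\|+\Lambda\Delta. \tag{4.10}$$

To see this, split the error into a part with $v=0$ and a part with $f=0$. By (3.12), the vectors $\mu$ and $\eta$ of the first part have norm $O(\Delta)$ on every set of size at most $k$. In the second part, $v$ is supported in $\operatorname{supp}u\cup(A\triangle B)$, and

$$\|(\eta_B,\mu_{B^c})\|\le\|u\|+\|p_{A\triangle B}\|+O(\Delta).$$

Inequality (4.7), applied to the union of this support and $S$, bounds the remaining entries on $S$. This proves (4.10).

Let $u\ge0$ be sparse with $\|u\|\le\Lambda^2\Delta$. If $i\notin A\triangle B$ and $\Psi(u)_i>0$, then $p_i<\Lambda u_i+|y_i|$. By (4.10), a set $S$ of $\lceil k/8\rceil$ such indices would have $\|p_S\|\lesssim\Lambda^3\Delta$, contrary to (4.9). Therefore $\Psi(u)$ is sparse.

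Since $\bar\lambda,\bar s\ge0$, (4.10) also gives $\|\Psi(0)\|\lesssim\Delta$. Three consecutive sparse iterates and $A\triangle B$ involve at most $k$ indices. By induction using (4.8), all the iterates are sparse, their successive differences contract, and their norms are $O(\Lambda\Delta)\le\Lambda^2\Delta$.

The iterates thus converge to a sparse fixed point. The attached triple is an $O(n)$-Lipschitz function of $u$, so after $\Lambda^3$ steps its error is at most $n^{O(1)}e^{-\gamma\Lambda^2}\le n^{-3}$.

*Third stage: the new working set.* For the exact triple, $0\ge v^\top y=v^\top P'f+v^\top Mv$. By proposition 3.7, $\|v\|\lesssim\Delta$, and then $\|y_S\|\lesssim\Delta$ whenever $|S|\le k/2$. Since $n^{-3}\le\Delta$, every subset $S$ of $A\triangle B^+$ with $|S|\le k/2$ has $\|p_S\|\lesssim\Delta$. By (4.9), $A\triangle B^+$ has fewer than $k/8$ elements, so this bound applies to it. □

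### 4.3 The number of linear systems

**Theorem 4.3** *Fix $\sigma\in(0,1]$ and $\beta\ge1$. Consider problem (1.1) with the data (1.2), where*

$$n/\beta\le m\le\beta n,\qquad 0\preceq Q\preceq I,\qquad\|C_0\|\le1,\qquad\|q_0\|,\|l_0\|\le\sqrt n.$$

*Let $\pi$ be the probability that there is no primal-dual solution of norm at most $\beta\sqrt n$. For large $n$, with probability at least $1-9\pi-O((\log n)^{-1/2})$, the algorithm of section 2 returns the exact primal-dual solution. It performs at most $\log_2n$ factorizations of matrices of order at most $n+m$, and $O(\log^{95}n)$ solves and matrix-vector products.*

PROOF. The counts follow from the statement of the algorithm. We show by induction that the stage with parameter $r$ ends with

$$\|\hat w-\bar w\|\le E_r=2E_{2r},\qquad\|p_{A\triangle B}\|\lesssim\Delta_r. \tag{4.11}$$

The hypotheses of lemma 4.2 hold at the start of each stage, by the initialization or by (4.11) for the preceding stage. The exact step $w^+=(I+r\mathcal T)^{-1}\hat w$ satisfies

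$$\|w^+-\bar w\|^2+r^2\|g\|^2\le\|\hat w-\bar w\|^2,\qquad g:=(\hat w-w^+)/r\in\mathcal T(w^+).$$

Each computed step therefore increases the distance to $\bar w$ by at most $n^{-3}$, and the hypotheses of the lemma persist throughout the stage.

As long as $\|w^+-\bar w\|\ge E_r/2$, proposition 4.1 gives $r\|g\|\ge E_r/(4\Lambda^{36})$. The squared distance then decreases by at least $E_r^2/(32\Lambda^{72})$, inexactness included. At the start of the stage, the distance is at most $\beta\Lambda^9E_r$. After $O(\Lambda^{90})$ iterations it is thus at most $E_r/2+n^{-3}$, and it stays below $E_r$ until the end of the stage. Lemma 4.2, applied to the last iteration, completes the proof of (4.11).

In the last stage $r>n/(2\Lambda^4)$, so $\|p_{A\triangle B}\|\lesssim1/(n\Lambda^3)$. All margins are at least $1/(n\Lambda)$. Hence $B=A$, and the final linear system gives $\bar w$. □

### 4.4 Well-posed nominal problems

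It remains to give conditions on the nominal data under which $\pi$ is small.

**Proposition 4.4** *Let $\beta_0\ge1$. Suppose that $(1+1/\beta_0)n\le m\le\beta_0n$, that $Q+C_0^\top C_0\succeq I/\beta_0$, and that some $(x_0,\lambda_0)$ of norm at most $\beta_0\sqrt n$ satisfies*

$$Qx_0+q_0=C_0^\top\lambda_0,\qquad\lambda_0\ge\mathbf 1/\beta_0,\qquad s_0:=C_0x_0-l_0\ge\mathbf 1/\beta_0 .$$

*Then, for each fixed $\sigma$ below a threshold depending only on $\beta_0$, there is $\beta$ such that $\pi\to0$ as $n\to\infty$, uniformly in the nominal data.*

PROOF. In this proof, constants depend only on $\beta_0$, and the estimates hold with probability tending to one.

The vectors $a=Qx_0+q-C^\top\lambda_0$ and $a'=Cx_0-l-s_0$ are jointly centered Gaussian, with covariance of norm $O(\sigma^2)$. Put $u=(Q+C_0^\top C_0)^{-1}a$ and

$$x_1=x_0-u,\qquad\lambda_1=\lambda_0+C_0u,\qquad s_1=s_0+a'-C_0u.$$

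The residual $(Qx_1+q-C^\top\lambda_1,\ Cx_1-l-s_1)$ equals $-((C-C_0)^\top C_0u,\ (C-C_0)u)$, so its norm is $O(\sigma^2\sqrt n)$.

Raise to $1/(2\beta_0)$ the entries of $\lambda_1$ and $s_1$ that lie below this value. By a fourth moment bound and Gaussian concentration [17], this moves them by $O(\sigma^2\sqrt n)$. The bound on the residual is preserved.

Let $w=(x,\lambda)$, with slack $s$, be the zero of $\mathcal T+I/\rho$, where $\rho\ge1$. Subtract the two residuals and take the scalar product with $w-(x_1,\lambda_1)$. Since $\lambda^\top s=0$, this gives

$$x^\top Qx+\|\lambda\|_1+\|s\|_1\lesssim n+\sigma^2\sqrt n\,\|w\|.$$

Use lemma 3.5 with $V=\mathbb R^n$ and $\varepsilon=1/(2\beta_0)$. Apply its first part to the $\lfloor\varepsilon n\rfloor$ largest entries of $\lambda$, and its second part to the rows outside the $\lfloor\varepsilon n\rfloor$ largest entries of $s$. We obtain

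$$\sigma\|w\|\lesssim\sqrt n+\|Qx\|+\frac{\|\lambda\|_1+\|s\|_1}{\sqrt n}+\frac{\|w\|}\rho\lesssim\sqrt n+\Big(\sigma^2+\frac1\rho\Big)\|w\|.$$

For small $\sigma$ and large $\rho$, this yields $\|w\|\lesssim\sqrt n/\sigma$. Any cluster point of $w$ as $\rho\to\infty$ is a primal-dual solution. □

The hypotheses hold, for example, when the nominal constraints include a unit box on $x$, scaled by a fixed factor, and the origin satisfies all of them with a fixed slack. The multipliers of the box then provide $\lambda_0$.

## 5 Discussion

Proposition 4.1 estimates the constant of [3]. If $g$ is a subgradient of the dual function at $\lambda$, then $(0,g)\in\mathcal T(x,\lambda)$ for some $x$. On the ball $\|\lambda-\bar\lambda\|\le\beta\sqrt n$, the radial Lipschitz constant is therefore at most $\beta n\Lambda^{16}$.

This linear bound alone would suggest taking $r$ of order $n$ from the start, with no control on the first subproblem. The square-root bound in (4.1) is what allows $r$ to grow gradually. When $r$ doubles, the bound on the number of misclassified constraints is halved, and on sets of that size the subproblem has a bounded condition number. This gives a quantitative form to the observation of [3] that the combinatorial difficulty fades.

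The result has the following limits.

- It is asymptotic, and the powers of $\log n$ are far too large to guide an implementation.
- The constants obtained from (3.6) deteriorate at least exponentially in $1/\sigma^2$. We make no claim for vanishing noise.
- The noise is dense, and $m$ must be comparable to $n$. The two sides of a two-sided constraint are perturbed as separate rows.
- The algorithm has a proximal term and uses factorizations. We do not bound the work of the conjugate gradient implementation of [3].

Whether the number of linear systems can be made polynomial in $\log n$ and $1/\sigma$ is left open.
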